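# Tensor Robust Principal Component Analysis without Joint Incoherence: Long Tubes Make Tubal Rank One Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

*The exact recovery theorem for Tensor Robust PCA assumes that the low-rank component is both incoherent and jointly incoherent. For matrices the second assumption is redundant up to rank about $\sqrt n$. This paper asks how far it can be dropped for an $n\times n\times n_3$ tensor with a constant fraction of randomly located errors. Let $r$ be the tubal rank and $\mu_0\ge1$ the normalized incoherence parameter. The convex program succeeds up to*

$$\mu_0r\approx\sqrt{n/n_3},$$

*and we prove that polynomial estimators of degree up to $c\log^2n$ fail beyond this point. Under the planted clique conjecture, we prove that every polynomial-time algorithm fails beyond $\mu_0r\approx n^{1/2}n_3^{-1/4}$. In particular, tubal rank one with constant $\mu_0$ is solvable when $n_3\le n^{1-\varepsilon}$, low-degree hard when $n_3\ge n^{1+\varepsilon}$, and planted clique hard when $n_3\ge n^{2+\varepsilon}$. The hard instances can be solved in quasi-polynomial time, so the obstruction is computational.*

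## 1. Introduction

Robust PCA [3] splits a matrix into a low-rank part and a sparse part by convex optimization. Lu et al. [9] extended it to 3-way data through the t-SVD [5]. Given $\mathcal X=\mathcal L_0+\mathcal S_0\in\mathbb R^{n\times n\times n_3}$, their Tensor Robust PCA (TRPCA) solves

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal E,\tag{1}$$

with $\lambda=1/\sqrt{nn_3}$. The guarantee makes two assumptions on $\mathcal L_0=\mathcal U*\mathcal S*\mathcal V^*$. *Standard incoherence* says that no horizontal slice of $\mathcal U$ or $\mathcal V$ is heavy. *Joint incoherence* says that all entries of $\mathcal U*\mathcal V^*$ are small.

The role of the second assumption is understood for matrices. It follows from the first when $\mu_0r\lesssim\sqrt n/\log n$. Chen [4] showed that, under the planted clique conjecture, efficient algorithms cannot do without it when $\mu_0r\ge n^{1/2+\varepsilon}$. The authors of [9] cite this result and note that their proof needs the assumption.

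However, Chen's instance, placed in one frontal slice, gives a bound that does not depend on $n_3$. It says nothing about incoherent tensors of small tubal rank, which are the tensors that TRPCA is designed for. Can these always be recovered efficiently, if necessary by a method other than (1)?

In this work, we show that the answer depends on the tube length. For $n_3$ polynomial in $n$ and $\mu_0r\ge2$, the results are as follows.

| Range of $\mu_0r$ | Outcome under standard incoherence alone |
|---|---|
| at most $c\sqrt{n/n_3}/\log(nn_3)$ | (1) succeeds, by [9] |
| at least $n^{\varepsilon}\sqrt{n/n_3}$ | polynomials of degree $c\log^2n$ fail (Theorem 3.2) |
| at least $n^{1/2+\varepsilon}n_3^{-1/4}$ | planted clique hard (Theorem 3.1) |

Both lower bounds use tensors of tubal rank one. The reason such tensors can be hard is that a product of two tubes can store an entire outer product, so one tubal rank can hide a whole clique. Between the last two thresholds we have only the low-degree bound, which is evidence of hardness and not a reduction.

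The closest earlier work is [4], from which we take the idea of turning a clique instance into a decomposition instance by thinning edges. Our low-degree bound uses the cumulant method of Schramm and Wein [12]. Its hard distribution is a binary relative of multi-frequency synchronization [11] in the noisy indicator form of [6]. Low-degree bounds for that model are known for a constant number of frequencies [6] and for $n^{o(1)}$ frequencies [8], while Theorem 3.2 allows any number. The block circulant matrix of our instance contains many planted bicliques, as in planted coloring [7], but each noise variable occurs in it $n_3$ times. Bounds for matrices with independent noise therefore do not apply.

Section 2 fixes the notation and recalls the guarantee of [9]. Section 3 states our results, and Section 4 proves them. Section 5 lists what remains open.

## 2. Notations and Preliminaries

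Put $N=nn_3$. The third index of a tensor ranges over $\mathbb Z_{n_3}$. We call the first index a *row* and the second a *column*, so each pair $(i,j)$ specifies a tube.

The t-product $\mathcal A*\mathcal B$ is matrix multiplication with circular convolution of tubes in place of scalar multiplication. After the Fourier transform along the tubes, it multiplies corresponding frontal slices. The tubal rank is the largest rank of these Fourier slices. With $\mathtt{bcirc}(\mathcal A)$ the block circulant matrix of $\mathcal A$,

$$\|\mathcal A\|=\|\mathtt{bcirc}(\mathcal A)\|,\qquad\|\mathcal A\|_*=\tfrac1{n_3}\|\mathtt{bcirc}(\mathcal A)\|_*,\qquad\|\mathcal A\|_F^2=\tfrac1{n_3}\|\mathtt{bcirc}(\mathcal A)\|_F^2.$$

For $n\times n\times n_3$ tensors, the corresponding matrix inequalities give

$$\|\mathcal A\|_*\le\sqrt n\|\mathcal A\|_F,\qquad\|\mathcal A\|_F\le\sqrt n\|\mathcal A\|,\qquad\|\mathcal A*\mathcal B\|_F\le\min\{\|\mathcal A\|\|\mathcal B\|_F,\|\mathcal A\|_F\|\mathcal B\|\}.\tag{2}$$

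**Definition 2.1** *(Leverage) A tensor has leverage at most $\ell$ if it has a skinny t-SVD $\mathcal U*\mathcal S*\mathcal V^*$ with*

$$\max_i\|\mathcal U(i,:,:)\|_F^2\le\ell,\qquad\max_j\|\mathcal V(j,:,:)\|_F^2\le\ell.$$

At tubal rank $r$ we have $\|\mathcal U\|_F^2=r$, so $\ell\ge r/n$. We write $\ell=\mu_0r/n$. The standard incoherence conditions (13)–(14) of [9] are Definition 2.1 with $\mu=\mu_0n_3$.

**Theorem 2.1** *([9, Theorem 3.1]) There are constants $\rho_r,\rho_s>0$ with the following property. Let $\mathcal L_0$ have tubal rank $r$ and leverage at most $\mu r/N$, and suppose that*

$$\|\mathcal U*\mathcal V^*\|_\infty\le\frac{\sqrt{\mu r}}N,\qquad\mu r\le\frac{\rho_rN}{\log^2N}.\tag{3}$$

*Let $\mathcal S_0$ have a uniformly random support of size at most $\rho_sn^2n_3$, with signs fixed in advance. Then $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer of (1) for $\lambda=1/\sqrt N$, with probability $1-O(N^{-c})$.*

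The first inequality in (3) is joint incoherence. Our lower bounds use the following corruption.

**Definition 2.2** *(Flip) Let $0<\rho<1/2$. The $\rho$-flip of a $0/1$ tensor $\mathcal L_0$ is obtained by flipping each entry independently with probability $\rho$.*

The error tensor has signs $1-2\mathcal L_0$, and its support is uniform given its size. A flip is therefore an instance of the error model in Theorem 2.1.

**Conjecture 2.1** *(Planted clique at density $p$; see [1, 2]) Fix $\delta>0$. Let $\nu\to\infty$ and $\kappa\le\nu^{1/2-\delta}$. No sequence of randomized polynomial-time tests distinguishes $G(\nu,p)$ from $G(\nu,p)$ with a clique planted on $\kappa$ random vertices, with the two error probabilities summing to at most $3/4$.*

## 3. Tensor RPCA without Joint Incoherence and Our Results

### 3.1. Shift Tensors

We first describe tensors that satisfy standard incoherence as well as possible and still violate (3).

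**Definition 3.1** *(Shift tensor) Choose sets $A,B\subseteq[n]$ of active rows and columns, with shifts $s_i,t_j\in\mathbb Z_{n_3}$. The shift tensor is*

$$\mathcal Z_{ijk}=\mathbf 1[\,i\in A,\ j\in B,\ k=s_i+t_j\,].$$

*In the shift model with parameter $K\le n$, each row and column is active with probability $K/n$, the shifts are uniform, and all choices are independent.*

Suppose that $A$ and $B$ are nonempty, and put $\sigma=\sqrt{|A||B|}$. Every Fourier slice of $\mathcal Z$ has rank one and singular value $\sigma$. The tubal rank is one, the leverage is $1/\min(|A|,|B|)$, and

$$\|\mathcal Z\|=\|\mathcal Z\|_*=\|\mathcal Z\|_F=\sigma,\qquad\|\mathcal Z\|_1=\sigma^2,\qquad\|\mathcal U*\mathcal V^*\|_\infty=1/\sigma.\tag{4}$$

For $K=n$ we get $\mu_0=r=1$, whatever the tube length. The next proposition locates the limit of (1) up to a logarithm.

**Proposition 3.1** *(a) There is $c>0$ such that the conclusion of Theorem 2.1 holds, under the same error model, for every $\mathcal L_0$ with leverage at most $c/(\sqrt N\log N)$.*

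*(b) Let $\mathcal Z\ne0$ be a shift tensor and let $\mathcal S_0$ have more than $n|A||B|$ nonzero entries. Then $(\mathcal Z,\mathcal S_0)$ is not a minimizer of (1) for any $\lambda>0$.*

At corruption rate $\rho$, part (b) applies once $|A||B|$ falls below about $\rho N$. Our main results concern methods other than (1).

### 3.2. Main Results

**Theorem 3.1** *Fix a rational $\rho\in(0,1/2)$ and constants $\varepsilon,a>0$. Assume Conjecture 2.1 at density $p=\rho/(1-\rho)$. Let $n\to\infty$, $n_3\le n^a$, and*

$$\ell\ge\max\{2/n,\ n^{\varepsilon-1/2}n_3^{-1/4}\}.\tag{5}$$

*Then no randomized polynomial-time algorithm recovers every $0/1$ tensor of tubal rank one and leverage at most $\ell$ from its $\rho$-flip with probability at least $2/3$. Nor can such an algorithm distinguish all these tensors from $\mathcal L_0=0$ with both error probabilities at most $1/3$.*

The usual density $p=1/2$ corresponds to $\rho=1/3$. For $n_3=1$ we obtain the exponent of [4]. For $n_3\ge n^{2+4\varepsilon}$ the theorem gives hardness with $r=1$ and $\mu_0\le2$.

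The next theorem is unconditional and reaches the threshold of Proposition 3.1.

**Theorem 3.2** *Draw $\mathcal L_0$ from the shift model with parameter $K$, and let $\mathcal X$ be its $\rho$-flip.*

*(a) Suppose that*

$$K^2/N\le(e^{-16}\rho)^{\sqrt{D+1}}.\tag{6}$$

*Then every estimator $\hat{\mathcal L}$ whose entries are polynomials of degree at most $D$ in $\mathcal X$ satisfies*

$$\mathbb E\|\hat{\mathcal L}-\mathcal L_0\|_F^2\ge(1-1/n)\,\mathbb E\|\mathcal L_0\|_F^2.$$

*(b) Fix $\rho$ and $\varepsilon>0$. If $K^2\ge N^{1+\varepsilon}$ and $N\to\infty$, some estimator of degree $2\lceil1/\varepsilon\rceil+1$ satisfies $\mathbb E\|\hat{\mathcal L}-\mathcal L_0\|_F^2=o(\mathbb E\|\mathcal L_0\|_F^2)$.*

When $K^2\le Nn^{-\varepsilon}$, part (a) allows $D=c_\rho\varepsilon^2\log^2n$ for large $n$. Up to this degree, no polynomial does noticeably better than the zero estimator. By (4), the joint incoherence requirement $\|\mathcal U*\mathcal V^*\|_\infty\lesssim1/(\sqrt N\log N)$ in (3) thus has the right exponent in both $n$ and $n_3$, in the low-degree sense. For cubes, the setting of the first experiment in [9], low-degree hardness starts at $\mu_0r=n^\varepsilon$.

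The two lower bounds have different exponents for a reason. The number of ones in $\mathcal X$ has mean $\rho n^2n_3+(1-2\rho)|A||B|$ and standard deviation at most $n\sqrt{n_3}$, given $\mathcal L_0$. Counting therefore distinguishes a shift tensor from zero once $K^2\gg n\sqrt{n_3}$, which is the boundary in (5). In the range $n\sqrt{n_3}\ll K^2\ll nn_3$, detection is easy although low-degree estimation fails. This range is empty for matrices.

Theorem 3.1 can also be stated with bounded $\mu_0$ and growing rank. Take $\ell=2r/n$ with $2\le r\le n$. Form the block diagonal sum of the hard tensor and a known $n\times n\times n_3$ tensor. The known tensor has one nonzero frontal slice, made of $r-1$ all-ones diagonal blocks of nearly equal size. The sum has side $2n$, tubal rank $r$ and $\mu_0\le4$, and the reduction can flip the added entries itself.

### 3.3. Recovery by Exhaustive Search

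The hard instances contain enough information for exact recovery.

**Theorem 3.3** *For each $\rho<1/2$ there is $C$ such that the following holds when $K\ge C\log N$. An algorithm running in time $N^{O(\log N)}$ recovers any shift tensor with $K/2\le|A|,|B|\le2K$ from its $\rho$-flip, with probability $1-O(1/N)$.*

With $K=n$, recovery remains possible for tubes as long as $e^{cn}$. The instances built for Theorem 3.1 are rearrangements of shift tensors with tube length one, so Theorem 3.3 solves them as well.

## 4. Proofs

### 4.1. Proof of Proposition 3.1

(a) Each entry of $\mathcal U*\mathcal V^*$ is the inner product of a horizontal slice of $\mathcal U$ with a cyclically shifted horizontal slice of $\mathcal V$. Hence $\|\mathcal U*\mathcal V^*\|_\infty\le\ell$. Choose $\mu r=\max(\ell N,\ell^2N^2)$. Both incoherence conditions of Theorem 2.1 then hold, and $\mu r\le\rho_rN/\log^2N$ if $c$ is small.

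(b) Suppose the pair is a minimizer, and let $m=\|\mathcal S_0\|_0$. Comparing it with $(0,\mathcal X)$ gives $\|\mathcal Z\|_*\le\lambda\|\mathcal Z\|_1$, so $\lambda\ge1/\sigma$ by (4).

Next move $\tau\operatorname{sgn}(\mathcal S_0)$ from the sparse part to the low-rank part, for small $\tau>0$. Optimality and (2) give

$$\lambda m\le\|\operatorname{sgn}(\mathcal S_0)\|_*\le\sqrt{nm}.$$

The two bounds on $\lambda$ imply $m\le n\sigma^2$, a contradiction. ∎

### 4.2. Proof of Theorem 3.1

Decreasing $\ell$ shrinks the class of tensors. We may therefore assume that $\varepsilon\le1/2$ and that equality holds in (5), so $\ell\le1$. Set

$$M=\lfloor\sqrt{n_3}\rfloor,\qquad\nu=2nM,\qquad\kappa=\lceil10\,\ell^{-1}\log^2n\rceil.$$

Since $\nu\ge n\sqrt{n_3}$, we have $\kappa\le11n^{-\varepsilon}\sqrt\nu\log^2n$. As $\nu$ is polynomial in $n$, this gives $\kappa\le\nu^{1/2-\delta}$ for a fixed $\delta>0$ and all large $n$.

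**The reduction.** Let $G$ be a graph on $\nu$ vertices. Split the vertices into a left and a right half, each indexed by $[n]\times\{0,\dots,M-1\}$. Define $\mathcal X$ as follows, with independent coins.

- If the left vertex $(i,b)$ is adjacent to the right vertex $(j,b')$, set $\mathcal X(i,j,b+Mb')=1$ with probability $1-\rho$.
- If they are not adjacent, set this entry to zero.
- Fill the frontal slices with index at least $M^2$ with Bernoulli$(\rho)$ entries.

Let $x_{ib}$ and $y_{jb'}$ indicate membership in the planted clique. They vanish if there is no planted clique. Put

$$\mathcal L_0(i,j,b+Mb')=x_{ib}\,y_{jb'},$$

with zeros in the remaining slices. Given the clique, the entries of $\mathcal X$ are independent. An entry equals one with probability $1-\rho$ where $\mathcal L_0=1$, and with probability $p(1-\rho)=\rho$ elsewhere. Thus $\mathcal X$ is exactly the $\rho$-flip of $\mathcal L_0$.

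Let $\delta_k$ denote the unit tube at position $k$. The tube $\mathcal L_0(i,j,:)$ is the circular convolution of

$$u_i=\sum_bx_{ib}\,\delta_b\qquad\text{and}\qquad v_j=\sum_{b'}y_{jb'}\,\delta_{Mb'}.$$

So the Fourier slice at frequency $\omega$ is $\hat u(\omega)\hat v(\omega)^{\mathsf T}$, and the tubal rank is at most one.

**Lemma 4.1** *In the planted case, with probability $1-o(1)$, the tensor $\mathcal L_0$ is nonzero and has leverage at most $\ell$.*

*Proof.* First let the vertices join the clique independently with probability $\gamma=\kappa/\nu$. For large $n$ we have $\gamma\le0.1$. We will obtain failure probability $n^{-\omega(1)}$. The clique then has size exactly $\kappa$ with probability at least $1/(\nu+1)$, so conditioning on this event proves the lemma.

Put $w=M\gamma=\kappa/(2n)$ and $w_i=\sum_bx_{ib}$. By Bernstein's inequality,

$$\max_iw_i\le1.2w+\log^2n\tag{7}$$

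except with probability $ne^{-c\log^2n}$.

Fix a frequency $\omega$. Then $\hat u_i(\omega)=\sum_bx_{ib}z^b$ with $|z|=1$. The variables $Y_i=|\hat u_i(\omega)|^2$ are independent and identically distributed, with mean

$$y=|\mathbb E\hat u_i(\omega)|^2+w(1-\gamma)\ge0.9w.$$

Expanding the fourth power gives $\mathbb E|\hat u_i(\omega)-\mathbb E\hat u_i(\omega)|^4\le w+3w^2$. Hence

$$\mathbb EY_i^2\le8(y^2+w+3w^2)\le C(y^2+y).$$

Independent nonnegative variables satisfy $\Pr(\sum Y_i\le\sum\mathbb EY_i-\tau)\le\exp(-\tau^2/(2\sum\mathbb EY_i^2))$ [10]. With $\tau=0.1ny$, this yields

$$\|\hat u(\omega)\|_2^2\ge0.8nw\tag{8}$$

except with probability $e^{-c\min(n,ny)}\le e^{-c'\log^2n}$. A union bound makes (8) hold at all $n_3$ frequencies.

The factor $\mathcal U$ has Fourier slices $\hat u(\omega)/\|\hat u(\omega)\|_2$. By Parseval's identity, (7) and (8),

$$\|\mathcal U(i,:,:)\|_F^2=\frac1{n_3}\sum_\omega\frac{|\hat u_i(\omega)|^2}{\|\hat u(\omega)\|_2^2}\le\frac{w_i}{0.8nw}\le\frac{1.5}n+\frac{2.5\log^2n}\kappa\le\ell.$$

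The same argument applies to $v$ with $z^M$ in place of $z$, since the positions $Mb'$ are distinct modulo $n_3$. By (8) and its analogue for $v$, every Fourier slice is nonzero. ∎

Suppose that a recovery algorithm exists. Run it on $\mathcal X$, read a vertex set from the support of its output, and test whether this set is a $\kappa$-clique of $G$. In the planted case the test accepts with probability at least $2/3-o(1)$. In the null case it accepts with probability $o(1)$, because $\kappa\ge\log^2n$ and $G(\nu,p)$ has clique number $O(\log n)$ with high probability.

Likewise, an algorithm that distinguishes these tensors from zero gives a test with total error at most $2/3+o(1)$. Either conclusion contradicts Conjecture 2.1. ∎

### 4.3. Proof of Theorem 3.2(a)

Write $Z_e$ and $X_e$ for the entries of $\mathcal L_0$ and $\mathcal X$, and put $Z^\alpha=\prod_{e\in\alpha}Z_e$. Set

$$\gamma=K/n,\qquad q=\mathbb EZ_e=\gamma^2/n_3,\qquad\eta=nq=K^2/N,\qquad d=D+1.$$

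Fix a position $e_0$ and let $x=Z_{e_0}$. Since $\mathbb Ex^2=q$, it suffices to prove $\mathbb E(f-x)^2\ge q-q/n$ for every polynomial $f$ of degree at most $D$.

For a set $\alpha$ of positions, let $c_\alpha$ be the joint cumulant of $x$ and $(Z_e)_{e\in\alpha}$. Put $\theta=(1-2\rho)/\sqrt{\rho(1-\rho)}$, so that $\theta^2\le1/\rho$. The first lemma adapts the argument of [12] to flips.

**Lemma 4.2** $\displaystyle\ \mathbb E(f-x)^2\ge q-\sum_{|\alpha|\le D}\theta^{2|\alpha|}c_\alpha^2.$

*Proof.* Write

$$\phi_e=\frac{X_e-\rho}{\sqrt{\rho(1-\rho)}}=\theta Z_e+g_e.$$

Given $\mathcal L_0$, the $g_e$ are independent with mean zero and variance one. In particular, the products $g^\alpha$ are orthonormal.

Since $\mathcal X$ is binary, we can expand $f=\sum_{|\beta|\le D}f_\beta\phi^\beta$ over sets $\beta$. Then

$$\mathbb E[fg^\alpha]=\sum_{\beta\supseteq\alpha}f_\beta\,\theta^{|\beta\setminus\alpha|}\,\mathbb EZ^{\beta\setminus\alpha},\qquad\mathbb E[fx]=\sum_\beta f_\beta\,\theta^{|\beta|}\,\mathbb E[xZ^\beta].$$

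The moment–cumulant formula gives $\mathbb E[xZ^\beta]=\sum_{\alpha\subseteq\beta}c_\alpha\,\mathbb EZ^{\beta\setminus\alpha}$. Substituting,

$$\mathbb E[fx]=\sum_{|\alpha|\le D}\theta^{|\alpha|}c_\alpha\,\mathbb E[fg^\alpha].$$

The Cauchy–Schwarz and Bessel inequalities give $\mathbb E[fx]^2\le\mathbb Ef^2\cdot\sum_\alpha\theta^{2|\alpha|}c_\alpha^2$. Minimizing $\mathbb Ef^2-2\mathbb E[fx]+q$ subject to this bound proves the lemma. ∎

**Pieces.** Let $\alpha^+$ be $\alpha$ together with a marked copy of $e_0$, so $|\alpha^+|\le d$. View each element $(i,j,k)$ as an edge with label $k$ between row $i$ and column $j$. If this multigraph is disconnected, then $c_\alpha=0$ by independence. From now on $\alpha^+$ is connected.

Call a nonempty $P\subseteq\alpha^+$ a *piece* if it is connected and the equations $s_i+t_j=k$, for $(i,j,k)\in P$, have a solution. Its *rank* $m_P$ is its number of vertices minus one. The labels on a spanning tree of a piece determine all its other labels. In particular, its unmarked elements lie in distinct tubes.

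Moments factor over connected components. A connected set that is not a piece has moment zero, and a piece has

$$\mathbb EZ^P=\gamma^{m_P+1}n_3^{-m_P}.\tag{9}$$

Let $T_m(\alpha)$ be the number of partitions of $\alpha^+$ into pieces whose ranks sum to $m$. It vanishes unless $1\le m\le d$.

Recall that

$$c_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{Q\in\pi}\mathbb EZ^Q,$$

where $\pi$ runs over all partitions of $\alpha^+$. Split every block into its connected components. A partition into $b$ pieces then arises only from its coarsenings. Their coefficients have total absolute value at most the number of ordered partitions of $b$ objects, which is at most $b^b\le m^m$. By (9),

$$|c_\alpha|\le\sum_mT_m(\alpha)\,m^m\gamma^{m+1}n_3^{-m}.$$

Cauchy–Schwarz with weights $2^{-m}$ gives

$$c_\alpha^2\le\sum_m2^m\,T_m(\alpha)^2\,m^{2m}\gamma^{2m+2}n_3^{-2m}.\tag{10}$$

**Lemma 4.3** *Consider the sets $\alpha$ with $|\alpha|\le D$ and $\alpha^+$ connected. If $T_m(\alpha)>0$, then $|\alpha|\le m\sqrt d$. Moreover,*

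$$\max_\alpha T_m(\alpha)\le e^{6m\sqrt d},\qquad\sum_\alpha T_m(\alpha)\le e^{5m\sqrt d}(2N)^{m-1}.$$

*Proof.* The vertices of a piece $P$ span at most $(m_P+1)^2/4\le m_P^2$ tubes. So $P$ has at most $\min(m_P^2,d)\le m_P\sqrt d$ unmarked elements. Summing over the pieces proves the first claim.

Spanning trees of the pieces together connect $\alpha^+$ and have $m$ edges in total. Thus $\alpha^+$ has at most $m+1$ vertices. List them in a sequence of length $m+1$, allowing repetitions and starting with the endpoints of $e_0$. There are at most $(2n)^{m-1}$ such lists.

Fix a list, and order the pieces so that the first contains the marked element. The *shape* of the partition consists of the following data.

1. The sequence of ranks, and one bit recording whether the first piece also contains an unmarked $e_0$. There are at most $2^m$ choices.
2. The vertices of each piece. There are at most $(m+1)^{m_P+1}\le(d+1)^{2m_P}$ choices for $P$.
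3. The tubes of each piece. These form a subset of size at most $d$ in a set of size at most $m_P^2$.

Item 3 has at most $e^{2m_P\sqrt d}$ choices. Indeed, if $m_P\le\sqrt d$, there are at most $2^{m_P^2}\le2^{m_P\sqrt d}$ subsets. Otherwise put $h=m_P/\sqrt d>1$. There are then at most $(eh^2)^d\le e^{2hd}$ subsets, because $1+2\log h\le2h$. Using $\log(d+1)\le\sqrt d$, we find at most $e^{5m\sqrt d}$ shapes in all.

Given the shape, a piece has $n_3^{m_P}$ consistent labelings. The first piece has only $n_3^{m_P-1}$, since the label of $e_0$ is prescribed. The list, the shape and the labels determine both $\alpha$ and the partition. This proves the bound on the sum.

For a given $\alpha$, fix one list of its vertices. A partition is determined by its shape and by $m$ elements of $\alpha^+$ forming spanning trees of the pieces. These elements can be chosen in at most $d^m\le e^{m\sqrt d}$ ways. This proves the bound on the maximum. ∎

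Now combine (10) with Lemma 4.3. We use

$$\theta^{2|\alpha|}\le\rho^{-m\sqrt d},\qquad4^mm^{2m}\le e^{4m\sqrt d},\qquad\gamma^{2m+2}n_3^{-2m}N^{m-1}=q^2\eta^{m-1}.$$

With $R=(e^{15}/\rho)^{\sqrt d}$, this gives

$$\sum_{|\alpha|\le D}\theta^{2|\alpha|}c_\alpha^2\le q^2\sum_{m\ge1}\eta^{m-1}R^m.$$

Condition (6) implies $\eta R\le1/2$. The right side is therefore at most $2q^2R=2q\eta R/n\le q/n$. Apply Lemma 4.2 and sum over $e_0$. ∎

### 4.4. Proof of Theorem 3.2(b)

Put $\mathcal W=(\mathcal X-\rho)/(1-2\rho)=\mathcal L_0+\mathcal G$, with the subtraction taken entrywise. Given $\mathcal L_0$, the entries of $\mathcal G$ are independent, centered and bounded.

The block circulant matrix of a unit tensor is a partial permutation matrix. Each row and each column of the block circulant matrix meets $N$ of these matrices. The matrix Hoeffding inequality [13, Theorem 1.3], applied to their symmetric dilations, gives

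$$\Pr(\|\mathcal G\|\ge\tau)\le2Ne^{-c_\rho\tau^2/N}.$$

Hence every fixed $L^p$ norm of $g=\|\mathcal G\|$ is $O(\sqrt{N\log N})$.

Let $t=\lceil1/\varepsilon\rceil$ and $\hat{\mathcal L}=K^{-2t}(\mathcal W*\mathcal W^*)^t*\mathcal W$. We have $\mathcal L_0*\mathcal L_0^**\mathcal L_0=\sigma^2\mathcal L_0$. Expand the product and bound its terms by (2) and (4):

$$\frac{\|\hat{\mathcal L}-\mathcal L_0\|_F}K\le\Big|\frac{\sigma^{2t}}{K^{2t}}-1\Big|\frac\sigma K+2^{2t+1}\frac gK\Big(\frac{\max(\sigma,g)}K\Big)^{2t}+\sqrt n\Big(\frac gK\Big)^{2t+1}.$$

The three terms come from the products with no factor $\mathcal G$, with both kinds of factor, and with only factors $\mathcal G$.

In every fixed $L^p$, we have $\sigma/K\to1$ and $g/K=O(N^{-\varepsilon/2}\sqrt{\log N})$. All three terms therefore tend to zero in $L^2$. Finally, $\mathbb E\|\mathcal L_0\|_F^2=K^2$. ∎

### 4.5. Proof of Theorem 3.3

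Let $\mathcal Z$ be the true tensor and put $\beta=1/2-\rho$. Call a shift tensor *admissible* if it has at most $2K$ active rows and at most $2K$ active columns.

**The true tensor is the nearest admissible one.** Give each row and column a label, either its shift or "inactive". For an admissible $\mathcal Z'\ne\mathcal Z$, let $h$ be the least number of label changes that produces an admissible labeling of $\mathcal Z'$. Then $1\le h\le8K$, and at most $(4N)^h$ tensors have a given $h$.

We claim that $\Delta=\|\mathcal Z-\mathcal Z'\|_0\ge Kh/128$. Let $a_c$ count the rows active in both tensors with $s_i'=s_i+c$. Let $b_c$ count the columns active in both with $t_j'=t_j-c$. The two supports share $\sum_ca_cb_c$ entries.

If this number is at most $\frac34|A||B|$, then $\Delta\ge K^2/16\ge Kh/128$.

Otherwise some $c$ has $a_c>\frac34|A|$. For that $c$ we also have $b_c\ge\frac12|B|$, since the overlap is at most $a_cb_c+(|A|-a_c)|B|$. Subtract $c$ from the row shifts of $\mathcal Z'$ and add it to the column shifts, which leaves $\mathcal Z'$ unchanged. Each changed row now produces a difference in its tube with each of at least $K/4$ unchanged active columns. The same holds for each changed column, and all these tubes are distinct. Hence $\Delta\ge Kh/4$, and the claim follows.

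By Hoeffding's inequality, $\mathcal Z'$ is at least as close to $\mathcal X$ as $\mathcal Z$ in Hamming distance with probability at most $e^{-2\beta^2\Delta}$. For large $C$,

$$\sum_{h\ge1}(4N)^he^{-\beta^2Kh/64}=O(1/N).$$

**A short list contains the true tensor.** Let $m=\lceil\beta^{-2}\log N\rceil$, which is at most $K/2$ for large $C$. Enumerate all choices of $m$ distinct rows and $m$ distinct columns with shifts. There are at most $N^{2m}$ choices.

For each choice, declare column $j$ active with shift $\tau$ if most of the entries $\mathcal X(i,j,s_i+\tau)$, over the chosen rows $i$, equal one. Classify the rows in the same way using the chosen columns. Keep the result if it defines an admissible tensor.

Fix one choice of active rows and columns with their true shifts. For this choice, each of the $2N$ votes is wrong with probability at most $e^{-2\beta^2m}\le N^{-2}$. So the list contains $\mathcal Z$ with probability at least $1-2/N$. The algorithm outputs the member of the list nearest to $\mathcal X$. ∎

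## 5. Conclusions and Future Work

Under standard incoherence alone, longer tubes make TRPCA computationally harder. The convex program works up to $\mu_0r\approx\sqrt{n/n_3}$, and low-degree estimators do not get past this point. Once $n_3\ge n^{2+\varepsilon}$, a single tubal rank with constant incoherence encodes planted clique. The joint incoherence condition of [9] therefore matters even at the smallest rank.

Two questions remain. The first is to base hardness in the range $n\sqrt{n_3}\ll K^2\ll nn_3$ on a standard conjecture. Counting already detects the signal there, so a reduction cannot send the null graph to pure noise as ours does. The second is whether the quasi-polynomial running time of Theorem 3.3 can be achieved for every incoherent tensor of bounded tubal rank.
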